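# A SHORT PROOF OF THE ORDER OF BRENT'S ZERO-FINDING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $m>0$, $n\ge 0$ and $0<k\le m+1$, Brent defined a class $C(k,m,n)$ of zero-finding methods which sample $f,f',\dots,f^{(m)}$ at one point and $f^{(k)}$ at $n$ further points. He proved that these methods are well-defined, and have order at least $m+2n+1$, near a simple zero of a function with $m+2n+1$ continuous derivatives. A short proof of this theorem is given, for the whole class and under the same hypotheses. The perturbation theory of "almost orthogonal" polynomials used in the original proof is replaced by a division by a linear factor. The only results quoted are Gauss's quadrature rule and the remainder formula for polynomial interpolation.

## 1. Introduction

Newton's method obtains order two from one value of $f$ and one of $f'$. Jarratt [6] obtained order four by adding a second, well-placed value of $f'$. Brent [3] showed that each further value of $f'$ can be made to raise the order by two, and that the same is true of higher derivatives. His main result [3, Theorem 4.1] is that every method in a certain class $C(k,m,n)$ has order at least $m+2n+1$ (see also [4]).

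Upper bounds on the order are a separate matter. As reported in [3, Section 5], Woźniakowski and Meersman [7] showed independently that $m+2n+1$ cannot be improved within a wide class of methods using the same information. Colbrook [5] has recently proved the Kung–Traub bound for general methods without memory. We are concerned only with the order attained by Brent's methods, and the only proof of the general theorem known to us is that of [3].

The difficulty is as follows. One would like to sample $f^{(k)}$ at the Gauss–Jacobi points of the interval between the starting point and the zero. The zero is unknown, and its estimate changes after each evaluation, so the points already used are always slightly misplaced. Brent chooses each new point by an orthogonality condition which compensates for this. It must then be shown that later choices do not spoil what earlier ones achieved. In [3] this is done by following a whole set of provisional nodes, with a graded family of error bounds, through successive perturbations.

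In this paper we look only at the nodes finally used. The orthogonality condition at stage $i$ holds for every test polynomial of degree $n-i$, and exactly $n-i$ nodes are chosen after that stage. *We take the test polynomial whose zeros are these later nodes.* Each stage then gives one estimate for the final node polynomial, and these $n$ estimates suffice.

The methods are recalled in Section 2. Section 3 contains two lemmas on polynomials, and the theorem is proved in Section 4. In Section 5 we compare the two proofs and indicate which ideas are borrowed.

## 2. The methods

Fix integers $m>0$, $n\ge0$ and $0<k\le m+1$, and put $r=m+1-k$. Let $\zeta$ be a simple zero of a real function $f$ which has $m+2n+1$ continuous derivatives near $\zeta$. We work in a compact interval $I$, with $\zeta$ in its interior, on which $f$ has this smoothness and $f'\neq0$. By the mean value theorem, there is a constant $c>0$ such that

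$$|f(x)|\ge c\,|x-\zeta|\qquad (x\in I). \tag{2.1}$$

For a continuous function $u$ on $[0,1]$, write

$$L(u)=\int_0^1 u(t)\,t^{r}(1-t)^{k-1}\,dt .$$

Let $G$ be the monic polynomial of degree $n$ such that $L(GP)=0$ for all polynomials $P$ of degree less than $n$. This is the Jacobi polynomial denoted by $G_n(m+1,m+2-k,t)$ in [3]. Its zeros $\alpha_1,\dots,\alpha_n$, which we take in any fixed order, are distinct and lie in $(0,1)$. There are weights $\lambda_j>0$ such that

$$L(P)=\sum_{j=1}^n\lambda_jP(\alpha_j)\qquad(\deg P\le 2n-1). \tag{2.2}$$

This is Gauss's rule (Szegő [9, Sections 3.3 and 3.4]).

### The class $C(k,m,n)$

Given $x_0$ and $y_1,\dots,y_{i-1}$, let $p_i$ denote the polynomial of degree at most $m+i-1$ such that

$$p_i^{(j)}(x_0)=f^{(j)}(x_0)\quad(0\le j\le m),\qquad p_i^{(k)}(y_j)=f^{(k)}(y_j)\quad(1\le j<i). \tag{2.3}$$

A method in $C(k,m,n)$ passes from an approximation $x_0$ to the next approximation $x_1$ as follows.

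1. Evaluate $f,f',\dots,f^{(m)}$ at $x_0$. If $f(x_0)=0$, return $x_1=x_0$. Otherwise put $\delta=|f(x_0)/f'(x_0)|$, and perform steps 2 to 4 ("stage $i$") for $i=1,\dots,n$.

2. Choose $z_i$ with
$$z_i=x_0+O(\delta),\qquad p_i(z_i)=O(\delta^{m+i}). \tag{2.4}$$

3. Put $\alpha_{i,j}=(y_j-x_0)/(z_i-x_0)$ for $j<i$. Let $q_i$ be the monic polynomial of degree $n+1-i$ such that
$$L\Big(q_i(t)\,P(t)\prod_{j<i}(t-\alpha_{i,j})\Big)=0\qquad(\deg P\le n-i). \tag{2.5}$$

4. Choose $\alpha_{i,i}$ with
$$\alpha_{i,i}=\alpha_i+O(\delta),\qquad q_i(\alpha_{i,i})=O(\delta^{m+i-1}), \tag{2.6}$$
and evaluate $f^{(k)}$ at $y_i=x_0+\alpha_{i,i}(z_i-x_0)$.

5. Finally ("stage $n+1$"), choose $x_1$ with
$$x_1=x_0+O(\delta),\qquad p_{n+1}(x_1)=O(\delta^{m+2n+1}). \tag{2.7}$$

### Comments on $C(k,m,n)$

This is Brent's class, with his recurrence for $\alpha_{i,j}$ written in closed form. We also put $z_{n+1}=x_1$ and $\alpha_{n+1,j}=(y_j-x_0)/(x_1-x_0)$. By (2.7), condition (2.4) then holds for $i=n+1$ as well.

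All estimates refer to the limit $x_0\to\zeta$, in which $\delta/|x_0-\zeta|\to1$. The implied constants may depend on $f$ and on the method, but not on $x_0$. An estimate for a polynomial applies to each of its coefficients.

A method is *well-defined* if, whatever permitted choices have been made at earlier steps, the polynomials $p_i$ and $q_i$ exist and are unique, $z_i\ne x_0$, and conditions (2.4), (2.6) and (2.7) can be met. We shall see that they can be met by exact real zeros.

## 3. Two results on orthogonal polynomials

The first lemma shows that steps 3 and 4 are possible, although the product in (2.5) may change sign on $[0,1]$.

**LEMMA 3.1.** *Let $1\le i\le n$ and $\pi(t)=\prod_{j<i}(t-\beta_j)$, where $\beta_j=\alpha_j+O(\delta)$ is real. For small $\delta$ there is a unique monic polynomial $q$ of degree $n+1-i$ such that $L(\pi qP)=0$ whenever $\deg P\le n-i$. Its coefficients are bounded, and it has a real zero $\alpha_i+O(\delta)$.*

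PROOF. The conditions form a square linear system for the $n+1-i$ lower coefficients of $q$, and the entries of the system are polynomials in the $\beta_j$.

Suppose first that $\beta_j=\alpha_j$ for all $j<i$. Then $q^*(t)=\prod_{j\ge i}(t-\alpha_j)$ is a solution, because $\pi q^*=G$. Let $u$, of degree at most $n-i$, solve the homogeneous system. For $i\le l\le n$, take $P(t)=q^*(t)/(t-\alpha_l)$. The polynomial $\pi P$ has degree $n-1$ and vanishes at every zero of $G$ except $\alpha_l$, so (2.2) gives

$$0=L(\pi uP)=\lambda_l\,G'(\alpha_l)\,u(\alpha_l).$$

Thus $u$ has $n+1-i$ distinct zeros, so $u=0$ and the system is nonsingular.

By Cramer's rule, the system with $\beta_j=\alpha_j+O(\delta)$ has a unique solution $q=q^*+O(\delta)$. Since $\alpha_i$ is a simple zero of $q^*$, the implicit function theorem gives a real zero $\alpha_i+O(\delta)$ of $q$. ∎

The second lemma collects one estimate from each stage.

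**LEMMA 3.2.** *Let $\gamma_1,\dots,\gamma_n$ be bounded, and put*

$$\omega(t)=\prod_{j=1}^n(t-\gamma_j),\qquad \omega_i(t)=\prod_{j\ne i}(t-\gamma_j).$$

*Suppose that, for $i=1,\dots,n$, there is a monic polynomial $q_i$ of degree $n+1-i$, with bounded coefficients, such that*

$$q_i(\gamma_i)=O(\delta^i),\qquad L(q_i\omega_i)=O(\delta^i). \tag{3.1}$$

*Then*

$$L(t^d\omega)=O(\delta^{n-d})\qquad(0\le d<n). \tag{3.2}$$

PROOF. We use induction on $d$. Put $i=n-d$ and

$$Q(t)=\frac{q_i(t)-q_i(\gamma_i)}{t-\gamma_i}.$$

Then $Q$ is monic of degree $d$, its coefficients are bounded, and

$$L(Q\omega)=L(q_i\omega_i)-q_i(\gamma_i)L(\omega_i)=O(\delta^{n-d}). \tag{3.3}$$

If $d=0$ then $Q=1$, and this is (3.2). Otherwise $t^d-Q$ is a combination of $1,\dots,t^{d-1}$ with bounded coefficients. Hence $L((t^d-Q)\omega)=O(\delta^{n-d+1})$ by the inductive hypothesis, and adding (3.3) gives (3.2). ∎

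## 4. Order of convergence

We recall the remainder formula for Hermite interpolation (see de Boor [1]). Let $F\in C^{N+n}(I)$ and $\xi_1,\dots,\xi_N\in I$. There is a unique polynomial $H$ of degree less than $N$ which agrees with $F$ at the $\xi_j$, counted with multiplicity, and

$$F(x)-H(x)=F[\xi_1,\dots,\xi_N,x]\prod_{j=1}^N(x-\xi_j). \tag{4.1}$$

(For $N=0$ we have $H=0$.) By the Hermite–Genocchi formula, the divided difference in (4.1) is $1/N!$ times the mean of $F^{(N)}(s_0x+s_1\xi_1+\dots+s_N\xi_N)$ over the simplex $s_j\ge0$, $\sum s_j=1$. It therefore has $n$ continuous derivatives with respect to $x$, and its derivative of order $d\le n$ is bounded by $\max_I|F^{(N+d)}|$.

**LEMMA 4.1.** *Let $1\le i\le n+1$, and let $x_0,y_1,\dots,y_{i-1}$ be distinct points of $I$. Then $p_i$ exists and is unique. For $x_0+h\in I$,*

$$(f-p_i)(x_0+h)=h^{m+1}L\Big(g_i(x_0+ht)\prod_{j<i}(x_0+ht-y_j)\Big), \tag{4.2}$$

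*where $g_i\in C^n(I)$, and $g_i,g_i',\dots,g_i^{(n)}$ are bounded independently of $x_0$ and the $y_j$.*

PROOF. Put $N=r+i-1$. The conditions (2.3) on derivatives of order $k$ or more say that $p_i^{(k)}$, which has degree less than $N$, interpolates $f^{(k)}$ at $x_0$ (taken $r$ times) and at $y_1,\dots,y_{i-1}$. The other conditions fix the $k$ constants of integration. Thus $p_i$ exists and is unique.

Let $e=f-p_i$. Since $k+N+n\le m+2n+1$, we may apply (4.1) to $F=f^{(k)}$ and write

$$e^{(k)}(x)=(k-1)!\;g_i(x)\,(x-x_0)^r\prod_{j<i}(x-y_j),$$

with $g_i$ as stated. As $e,\dots,e^{(k-1)}$ vanish at $x_0$, Taylor's formula gives

$$e(x_0+h)=\frac{h^k}{(k-1)!}\int_0^1(1-t)^{k-1}e^{(k)}(x_0+ht)\,dt .$$

This is (4.2), because $k+r=m+1$. ∎

**LEMMA 4.2.** *If $x_0\ne\zeta$ is close enough to $\zeta$, every method in $C(k,m,n)$ is well-defined. The $\alpha_{i,j}$ and the coefficients of the $q_i$ are bounded, and for $1\le i\le n+1$,*

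$$z_i=\zeta+O(\delta^{m+i}), \tag{4.3}$$

$$\alpha_{i,j}=\alpha_{l,j}+O(\delta^{l})\qquad(1\le j\le l<i). \tag{4.4}$$

PROOF. Suppose the assertions hold for the stages before stage $i$. For $j<i$, (2.6) and (4.3) give

$$y_j=x_0+\alpha_j(\zeta-x_0)+O(\delta^2).$$

The $\alpha_j$ are distinct and nonzero, so $x_0,y_1,\dots,y_{i-1}$ are distinct, and they lie within $O(\delta)$ of each other. By Lemma 4.1, $p_i$ is uniquely defined and

$$f(x)-p_i(x)=O(\delta^{m+i})\quad\text{whenever }x=x_0+O(\delta). \tag{4.5}$$

The values $f(\zeta\pm\delta)$ have opposite signs and modulus at least $c\delta$. Since $m+i\ge2$, it follows from (4.5) that $p_i$ has a zero between $\zeta-\delta$ and $\zeta+\delta$. Hence $z_i$ can be chosen. Any permitted choice satisfies $f(z_i)=O(\delta^{m+i})$, by (2.4) and (4.5), so (2.1) gives (4.3).

In particular $|z_i-x_0|/\delta\to1$. Thus $z_i\neq x_0$, and for $j\le l<i$,

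$$\alpha_{i,j}-\alpha_{l,j}=\alpha_{l,j}\,\frac{z_l-z_i}{z_i-x_0}=O(\delta^{m+l-1}).$$

This gives (4.4), as $m\ge1$. Taking $l=j$ and using (2.6), we get $\alpha_{i,j}=\alpha_j+O(\delta)$. If $i\le n$, Lemma 3.1 now shows that $q_i$ is uniquely defined, has bounded coefficients, and has a real zero which satisfies (2.6). This completes stage $i$. ∎

We can now prove Brent's theorem.

**THEOREM 4.1.** *Let $m>0$, $n\ge0$ and $0<k\le m+1$, and let $f$ have $m+2n+1$ continuous derivatives near its simple zero $\zeta$. For $x_0$ close enough to $\zeta$, every method in $C(k,m,n)$ is well-defined and gives*

$$x_1=\zeta+O(|x_0-\zeta|^{m+2n+1}).$$

PROOF. The case $x_0=\zeta$ is settled by step 1. Otherwise the method is well-defined by Lemma 4.2, and if $n=0$ the estimate is (4.3). Suppose $n>0$. Put $h=x_1-x_0=O(\delta)$ and $\gamma_j=\alpha_{n+1,j}$, so that $y_j=x_0+h\gamma_j$, and define $\omega$ and $\omega_i$ as in Lemma 3.2.

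We verify (3.1) for each $i\le n$. By (4.4),

$$\gamma_j=\alpha_{i,j}+O(\delta^i)\qquad(j\le i). \tag{4.6}$$

The case $j=i$, together with (2.6), gives $q_i(\gamma_i)=O(\delta^i)$. Next, take $P(t)=\prod_{j>i}(t-\gamma_j)$ in (2.5). This polynomial has degree $n-i$, so

$$L\Big(q_i(t)\prod_{j<i}(t-\alpha_{i,j})\prod_{j>i}(t-\gamma_j)\Big)=0.$$

All the factors have bounded coefficients. By (4.6), replacing each $\alpha_{i,j}$ by $\gamma_j$ changes the left side by $O(\delta^i)$, so $L(q_i\omega_i)=O(\delta^i)$. Thus Lemma 3.2 applies, and (3.2) holds.

With $g=g_{n+1}$, Lemma 4.1 gives

$$f(x_1)-p_{n+1}(x_1)=h^{m+n+1}L\big(g(x_0+ht)\,\omega(t)\big).$$

Expanding $g$ about $x_0$ and using (3.2), we have

$$L\big(g(x_0+ht)\,\omega(t)\big)=\sum_{d=0}^{n-1}\frac{g^{(d)}(x_0)}{d!}\,h^d\,L(t^d\omega)+O(\delta^n)=O(\delta^n).$$

Hence $f(x_1)=O(\delta^{m+2n+1})$, by (2.7). The theorem follows from (2.1), since $\delta/|x_0-\zeta|\to1$. ∎

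## 5. Comparison with the original proof

Theorem 4.1 covers the same methods as [3, Theorem 4.1]. In particular, it allows every ordering of $\alpha_1,\dots,\alpha_n$ and all the approximate zeros permitted in [3], and it needs no extra smoothness. Table 5.1 shows how the parts of the two proofs correspond.

TABLE 5.1

| Purpose | In [3] | Here |
|---|---|---|
| Existence of $q_i$ | Minors of a matrix of orthogonal polynomials, by the three-term recurrence and a Vandermonde determinant (Theorem 3.1), followed by Theorem 3.2 | One use of Gauss's rule (Lemma 3.1) |
| Almost orthogonality of the final nodes | Analytic perturbation of zeros with graded error bounds (Theorem 3.2), applied inductively over the stages (Lemma 4.2) | The identity (3.3) |
| Error of $p_{n+1}$ | A nearly Gaussian quadrature rule (Corollary 3.1), the polynomial case (Lemma 4.3), and a splitting of $f$ (Lemma 4.4) | The remainder formula (4.2) |
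| Passage from $z_n$ to $x_1$ | A separate estimate of $f'-p_{n+1}'$ | Not needed, since (4.2) is applied at $x_1$ |

The main saving is in the second row. We never locate the zeros of $q_i$ other than the one used, and never compare $q_i$ with $q_{i+1}$. At stage $i$, the verification of (3.1) requires nothing of the later nodes except that they be bounded. Brent's perturbation theorem has an interest of its own, and we have avoided it rather than reproved it.

Several ingredients are borrowed. The methods, and the insight that almost orthogonality of the kind (3.2) is sufficient, are Brent's. The induction in our Lemma 4.2 follows that of [3, Lemma 4.1]. Expanding a divided difference against a node polynomial is the usual way of proving superconvergence at Gaussian points, as in de Boor and Swartz [2], and Brent points out the connection with that work. Condition (2.5) is the classical condition for quadrature with preassigned nodes (see Nailwal and Zalar [8] for a recent treatment of that problem), and the proof of Lemma 3.1 uses the standard discrete orthogonality at Gaussian nodes. The contribution of this paper is the use of the later nodes as the zeros of the test polynomial, together with Lemma 3.2.
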